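\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}

\title{Short Proofs for the Clique Free Energy Approximation of CSMA Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size $k_{max}$ clique approximation of Van Houdt estimates the back-off
rates with which an ideal CSMA network attains given throughputs. We give a
short, self-contained proof of the main result about it. On every conflict
graph it coincides with a Kikuchi approximation. On a chordal conflict graph
with no clique of more than $k_{max}$ nodes, it is exact for every achievable
throughput vector.

Both parts rest on the triangular linear system that defines the counting
numbers. The Kikuchi counting numbers solve the same system, which proves the
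first part. By linearity, the approximation is multiplicative when two graphs
are glued along a clique, which leads to the second. The exactness proof
needs no Kikuchi regions, clique trees, elimination orderings or junction
tree theorem.
\end{abstract}

\section{Introduction}

In a carrier sense multiple access (CSMA) network, each link controls its
share of the channel through its back-off rate. The ideal CSMA model has a
product form stationary distribution \cite{boorstyn}, and its achievable
throughput vectors are known \cite{jiang}. The harder task is to find the
rates that attain a prescribed vector. Explicit rates were obtained from the
Bethe free energy when the conflict graph is a tree \cite{yun}, and from
clique trees when it is chordal \cite{vhton}. For general graphs, a message
passing algorithm based on a Kikuchi free energy was proposed in \cite{kai}.

Van Houdt \cite{vh} connected these approaches through the size $k_{max}$
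clique approximation, which has a region for each clique of at most $k_{max}$
nodes. The main result of \cite{vh} has two parts.
\begin{itemize}
\item[(A)] For every conflict graph and every $k_{max}$, this approximation
coincides with a Kikuchi approximation \cite[Theorem 3]{vh}.
\item[(B)] For a chordal conflict graph on $n$ nodes and $k_{max}=n$, it is
exact \cite[Corollary 3]{vh}.
\end{itemize}
In \cite{vh}, part (A) is proved by an induction over the layers of the
Kikuchi construction, with a second induction nested inside. Part (B) is then
reached through (A) and a third approximation, built from a clique tree. A
further induction over the layers matches the Kikuchi counting numbers with
those of the tree, and exactness is imported from the junction graph method
\cite{yedidia}.

Our aim is a simpler proof of both parts at full strength. It has the
following structure.

First, we read the definition of the counting numbers as a triangular system,
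which says that each clique is counted once (Section \ref{sec:kmax}). To
identify another approximation with the clique approximation, we only have to
check this system. No individual counting number needs to be computed. This
proves (A) without the nested inductions (Section \ref{sec:kikuchi}).

Second, we prove (B) independently of (A), starting from the definition of a
chordal graph (Section \ref{sec:chordal}). We multiply the clique beliefs,
with the counting numbers as exponents. On any graph the result has the CSMA
product form, with the estimated rates. On a chordal graph, cutting along a
clique shows that it has the target marginals.

Finally, we recover the remaining statements of \cite{vh} on chordal graphs:
the formulas for the distribution, its entropy and its normalizing constant,
and the agreement with the clique tree approximation. Sections
\ref{sec:model} and \ref{sec:free} contain the definitions, and Section
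\ref{sec:conc} concludes.

The statements proved here are known, and the tools are classical. Our
contribution is the direct route from the definition of the approximation to
(A) and (B). Treating counting numbers by M\"obius inversion \cite{rota} is
standard in the cluster variation method \cite{an}. Lafuente and Cuesta
\cite{lafuente} used it to prove a related uniqueness theorem for lattice
free energy functionals, and its link with the cliques and separators of a
chordal graph appears in \cite{studeny}. The smallest Kikuchi region
containing a clique is already used in \cite[Appendix A]{vh}. Lemma
\ref{lem:cut} is due to Dirac \cite{dirac}. Our gluing step is the Markov
combination of \cite{dawid}, and exponents that add up along a decomposition
occur in the theory of decomposable models \cite{lsv}.

The closest other results on (B) are the following. Swamy et al.\
\cite[Theorem 4]{swamy} independently proved that the Kikuchi approximation
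generated by the maximal cliques is exact on chordal graphs. In \cite{vhton},
the clique tree rates are verified by computing normalizing constants of
subnetworks. That paper also gives an elimination ordering form of the rates,
and a rule for adding a node whose neighbors form a clique. Factorizations of
the product form on chordal graphs also appear in \cite[Section 3.2]{kwz}.
To deduce (B) from any of these results, one must still match its formula
with the clique approximation. Our proof of (B) has no such step.

\section{System model}\label{sec:model}

The links are the nodes of a conflict graph $G=(V,E)$ with
$V=\{1,\ldots,n\}$. For $U\subseteq V$, let $\Omega_U$ be the set of
$x\in\{0,1\}^U$ with $x_ix_j=0$ for all adjacent $i,j\in U$, and let
$\Omega=\Omega_V$. Link $i$ is \emph{active} if $x_i=1$. Back-off rates
$\nu_1,\ldots,\nu_n>0$ define the distribution
\begin{equation}\label{eq:p}
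p(x)=\frac1Z\prod_{i\in V}\nu_i^{x_i},\qquad x\in\Omega,
\end{equation}
where $Z$ is the normalizing constant. The \emph{throughput} of a link under
a distribution is the probability that it is active. The set $\Gamma$ of
achievable vectors consists of the throughput vectors of the strictly
positive distributions on $\Omega$.

Fix a target vector $\phi$. For a clique $K$, and a state $x$ with at most
one active link in $K$, put
\begin{align*}
g(K)&=1-\sum_{i\in K}\phi_i,\\
b_K(x)&=\begin{cases}
\phi_i & \text{if $i\in K$ is active},\\
g(K) & \text{if no link of $K$ is active}.
\end{cases}
\end{align*}
In particular $g(\emptyset)=b_\emptyset=1$. The events ``$i$ is active'' are
disjoint for $i\in K$, which gives the following fact.
\begin{itemize}
\item[($*$)] A distribution on $\Omega_U$ with throughputs
$(\phi_i)_{i\in U}$ has marginal $b_K$ on each clique $K\subseteq U$.
\end{itemize}
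Call $\phi$ \emph{admissible} if $\phi_i>0$ for all $i$ and $g(K)>0$ for all
cliques $K$. By ($*$), every vector in $\Gamma$ is admissible.

\section{Region-based approximations and clique belief}\label{sec:free}

We recall the setting of \cite{vh,yedidia}. The model has variables $x_i$,
factors $f_i=\nu_i^{x_i}$, and factors $f_{(i,j)}=1-x_ix_j$ for $(i,j)\in E$.
A \emph{region} is a set of variables and factors that contains the arguments
of each of its factors. Only two kinds of regions occur below:
\begin{align*}
R_{f_i}&=\{x_i,f_i\},\\
R(K)&=\{x_i: i\in K\}\cup\{f_{(i,j)}: i,j\in K,\ i\ne j\},
\end{align*}
where $K$ is a nonempty clique.

Each approximation that we consider gives every $R_{f_i}$ the \emph{counting
number} $1$, and gives $R(K)$ an integer counting number $c_K$. An absent
region has counting number $0$, and the numbers of repeated regions are
added. As in \cite{vh}, two approximations \emph{coincide} if they have the
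same counting numbers. It is convenient to count $R_{f_i}$ together with
$R(\{i\})$ by setting
\[
m(K)=c_K+1_{\{|K|=1\}}.
\]
Then $\sum_{L\supseteq K}m(L)$ is the total counting number of the regions
that contain $R(K)$.

Given a distribution, or \emph{belief}, on the variables of each region, the
energy of a region is the mean of $-\sum\ln f$, summed over its factors. The
free energy $F$ is the sum over the regions of energy minus entropy, weighted
by the counting numbers. Under \emph{clique belief}, $R(K)$ has belief $b_K$
and $R_{f_i}$ has belief $b_{\{i\}}$. The edge factors equal $1$ on the
support of these beliefs. Writing $H$ for the Shannon entropy, we obtain
\begin{equation}\label{eq:F}
F=-\sum_i\phi_i\ln\nu_i-\sum_K m(K)H(b_K).
\end{equation}
The last sum is the \emph{region-based entropy}.

\section{Size $k_{max}$ clique approximation}\label{sec:kmax}

Fix $k_{max}\ge1$, and let $\C$ be the set of nonempty cliques of $G$ with at
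most $k_{max}$ nodes. Unless stated otherwise, sums and products over cliques
now range over $\C$. The size $k_{max}$ clique approximation uses the regions
$R_{f_i}$ and $R(K)$, $K\in\C$, with
\[
c_K=1_{\{|K|>1\}}-\sum_{L\supsetneq K}c_L.
\]
From now on $m$ refers to this approximation. The definition then reads
\begin{equation}\label{eq:once}
\sum_{L\supseteq K}m(L)=1\qquad\text{for all }K\in\C.
\end{equation}

\begin{lemma}\label{lem:unique}
A function $h:\C\to\mathbb{R}$ is determined by the sums
$\sum_{L\supseteq K}h(L)$, $K\in\C$. In particular, an approximation that
uses only cliques in $\C$ coincides with the size $k_{max}$ clique
approximation if, for each $K\in\C$, its regions containing $R(K)$ have total
counting number $1$.
\end{lemma}
\begin{proof}
The sum for $K$ determines $h(K)$ from the values of $h$ on larger cliques.
Start with the largest cliques and work downwards. The second statement
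follows from \eqref{eq:once}.
\end{proof}

For completeness we derive the closed forms of \cite{vh} for this
approximation.

\begin{theorem}\label{th:rates}
For any $G$ and $k_{max}$, and all $K\in\C$,
\begin{equation}\label{eq:m}
m(K)=\sum_{L\supseteq K}(-1)^{|L|-|K|}.
\end{equation}
An admissible $\phi$ is a zero gradient point of \eqref{eq:F} if and only if
\begin{equation}\label{eq:nu}
\nu_i=\phi_i\prod_{K\ni i}g(K)^{-m(K)}\qquad\text{for all }i\in V.
\end{equation}
\end{theorem}
\begin{proof}
Summing the right side of \eqref{eq:m} over all $K\supseteq J$ gives
$\sum_{L\supseteq J}(1-1)^{|L|-|J|}=1$, as only $L=J$ contributes. So
\eqref{eq:m} follows from Lemma \ref{lem:unique}.

For $i\in K$ we have $\partial H(b_K)/\partial\phi_i=\ln g(K)-\ln\phi_i$.
Since $\sum_{K\ni i}m(K)=1$,
\[
\frac{\partial F}{\partial\phi_i}
=\ln\frac{\phi_i}{\nu_i}-\sum_{K\ni i}m(K)\ln g(K).\qedhere
\]
\end{proof}

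The rates \eqref{eq:nu} are the estimates that the approximation proposes for
the target $\phi$.

\section{Kikuchi approximations}\label{sec:kikuchi}

We use the layered construction of \cite{vh}. The layer $\R_0$ consists of
the regions $R_{f_i}$ and the regions $R(K)$ for which $|K|\ge2$ and $K$ is
maximal in $\C$. Given $\R_0,\ldots,\R_t$, form all nonempty intersections
$R\cap R'$ with $R\in\R_t$ and $R'\in\R_0\cup\cdots\cup\R_t$, where neither
of $R,R'$ contains the other. The maximal ones among these intersections form
$\R_{t+1}$.

Thus no region strictly contains another region of its own layer. Also, each
region of $\R_{t+1}$ lies strictly inside a region of $\R_t$, so the
construction stops. The Kikuchi approximation uses the regions of all the
layers, with counting numbers
\begin{equation}\label{eq:kik}
\tilde c_R=1-\sum_{R'\supsetneq R}\tilde c_{R'},
\end{equation}
where $R'$ ranges over these regions.

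\begin{theorem}\label{th:kikuchi}
For any $G$ and $k_{max}$, this Kikuchi approximation coincides with the size
$k_{max}$ clique approximation.
\end{theorem}
\begin{proof}
Each $R_{f_i}$ is maximal and so has counting number $1$. Every other Kikuchi
region is of the form $R(L)$ with $L\in\C$.

Fix $K\in\C$. Some region of $\R_0$ contains $R(K)$. Let $\R_t$ be the last
layer with a region that contains $R(K)$, and let $R^*$ be such a region.
Consider any Kikuchi region $R\supseteq R(K)$, say in $\R_u$ with $u\le t$.
One of $R,R^*$ contains the other, as otherwise $R\cap R^*$ would lie in a
region of $\R_{t+1}$. Moreover $R\subsetneq R^*$ is impossible, because $R^*$
lies in a region of $\R_u$. Hence $R\supseteq R^*$.

So the Kikuchi regions containing $R(K)$ are exactly those containing $R^*$.
Their total counting number is $1$ by \eqref{eq:kik}, and Lemma
\ref{lem:unique} applies.
\end{proof}

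\section{Chordal conflict graphs}\label{sec:chordal}

A graph is \emph{chordal} if it has no induced cycle of length four or more.
We use chordality only through the following fact \cite{dirac}.

\begin{lemma}\label{lem:cut}
Let $G$ be chordal, and suppose $U\subseteq V$ is not a clique. Then
$U=A\cup B$ for proper subsets $A,B$ of $U$ such that $S=A\cap B$ is a
(possibly empty) clique and no edge joins $A\setminus S$ to $B\setminus S$.
\end{lemma}
\begin{proof}
The usual one-paragraph argument is given in Appendix \ref{app:cut}.
\end{proof}

\begin{theorem}\label{th:exact}
Let $G$ be chordal with no clique of more than $k_{max}$ nodes (for example,
$k_{max}=n$), and let $\phi$ be admissible. Then \eqref{eq:nu} is the unique
vector of back-off rates with throughput vector $\phi$. For these rates and
$x\in\Omega$,
\begin{gather}
p(x)=\prod_K b_K(x)^{m(K)},\qquad Z=\prod_K g(K)^{-m(K)},\label{eq:pZ}\\
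H(p)=\sum_K m(K)H(b_K)=\ln Z-\sum_i\phi_i\ln\nu_i.\label{eq:H}
\end{gather}
\end{theorem}
\begin{proof}
For $U\subseteq V$, let $m_U$ be the function $m$ of the subgraph induced by
$U$, extended by zero to $\C$. By \eqref{eq:once},
\begin{equation}\label{eq:mU}
\sum_{L\supseteq K}m_U(L)=1_{\{K\subseteq U\}}\qquad\text{for all }K\in\C.
\end{equation}
Define a positive function on $\Omega_U$ by
\[
q_U(x)=\prod_{K\subseteq U}b_K(x)^{m_U(K)}.
\]

\emph{Marginals.} We show by induction on $|U|$ that $q_U$ is a probability
distribution with throughputs $(\phi_i)_{i\in U}$.

If $U$ is a clique, then $U$ is empty or belongs to $\C$. Hence
$m_U(K)=1_{\{K=U\}}$ by \eqref{eq:mU} and Lemma \ref{lem:unique}. So
$q_U=b_U$, and the claim holds.

Otherwise, take $A,B,S$ from Lemma \ref{lem:cut}. Every clique in $U$ lies in
$A$ or in $B$, and it lies in both exactly when it lies in $S$. By
\eqref{eq:mU} and Lemma \ref{lem:unique}, $m_U=m_A+m_B-m_S$. As $q_S=b_S$,
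this gives
\begin{equation}\label{eq:glue}
q_U(x)=\frac{q_A(x_A)\,q_B(x_B)}{b_S(x_S)}.
\end{equation}
Moreover, $x\in\Omega_U$ if and only if its restrictions satisfy
$x_A\in\Omega_A$ and $x_B\in\Omega_B$. By induction and ($*$), the marginal
of $q_B$ on $S$ is $b_S$. Summing \eqref{eq:glue} over the states
$x\in\Omega_U$ with a given $x_A$ therefore gives $q_A(x_A)$. In the same
way, the marginal of $q_U$ on $B$ is $q_B$. The claim for $U=A\cup B$ now
follows from the claims for $A$ and $B$.

\emph{Product form.} A state $x\in\Omega$ has at most one active link in a
clique $K$, so
\[
b_K(x)=g(K)\prod_{i\in K}\bigl(\phi_i/g(K)\bigr)^{x_i}.
\]
Raise this to the power $m(K)$ and multiply over $K$. As
$\sum_{K\ni i}m(K)=1$, we get
\[
q_V(x)=\prod_K g(K)^{m(K)}\prod_{i\in V}\nu_i^{x_i},
\]
with $\nu$ as in \eqref{eq:nu}. Thus $q_V$ is the distribution \eqref{eq:p}
for these rates. So they achieve $\phi$, and \eqref{eq:pZ} holds. Taking the
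mean of $-\ln p$ in \eqref{eq:pZ}, using ($*$), and in \eqref{eq:p} gives
\eqref{eq:H}.

\emph{Uniqueness.} Suppose that rates $\nu'$, with distribution $p'$, also
achieve $\phi$. The function $\ln p-\ln p'$ is affine in $x$, so it has the
same mean under $p$ and $p'$. That is,
\[
\sum_{x\in\Omega}\bigl(p(x)-p'(x)\bigr)\bigl(\ln p(x)-\ln p'(x)\bigr)=0.
\]
Each term with $p(x)\ne p'(x)$ is positive, so $p=p'$. If $e_i$ is the state
in which only $i$ is active, then $\nu_i'=p(e_i)/p(0)=\nu_i$.
\end{proof}

This proves (B). The throughput vector of any positive rates is admissible.
So, for $G$ and $k_{max}$ as in the theorem, \eqref{eq:nu}, \eqref{eq:pZ} and
\eqref{eq:H} also hold for arbitrary positive rates, with $\phi$ their true
throughput vector.

It remains to recover the clique tree statements of \cite{vh}. A \emph{clique
tree} $T=(\mathcal{K}_G,\mathcal{E})$ is a tree on the set $\mathcal{K}_G$ of
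maximal cliques of $G$ in which, for each link, the cliques containing that
link form a subtree. The approximation associated with $T$ in \cite{vh} gives
counting number $1$ to each $R_{f_i}$ and to each $R(M)$ with
$M\in\mathcal{K}_G$. It gives $-1$ to each $R(\{i\})$, and to $R(M\cap M')$
for each edge $(M,M')\in\mathcal{E}$. Empty intersections contribute nothing
and are dropped.

\begin{theorem}\label{th:tree}
Let $G$ be chordal with no clique of more than $k_{max}$ nodes. The
approximation associated with any clique tree of $G$ coincides with the size
$k_{max}$ clique approximation, and hence with the Kikuchi approximation of
Theorem \ref{th:kikuchi}.
\end{theorem}
\begin{proof}
Fix $K\in\C$. The maximal cliques containing $K$ form a nonempty intersection
of subtrees of $T$, and hence a subtree. Its edges are the
$(M,M')\in\mathcal{E}$ with $K\subseteq M\cap M'$. The $1$ given to $R_{f_i}$
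cancels the $-1$ given to $R(\{i\})$. So the total counting number of the
regions containing $R(K)$ is the number of nodes of this subtree minus its
number of edges, which is $1$. Apply Lemma \ref{lem:unique}.
\end{proof}

\begin{corollary}\label{cor:tree}
Let $G$ be chordal with clique tree $(\mathcal{K}_G,\mathcal{E})$, and let
$\phi$ be the throughput vector of positive rates $\nu$. Then the
region-based entropy of the associated approximation, under clique belief at
$\phi$, equals $H(p)$. Moreover, for $x\in\Omega$ and $i\in V$,
\begin{align*}
p(x)&=\frac{\prod_{M\in\mathcal{K}_G}b_M(x)}
{\prod_{(M,M')\in\mathcal{E}}b_{M\cap M'}(x)},\\
Z&=\frac{\prod_{(M,M')\in\mathcal{E}}g(M\cap M')}
{\prod_{M\in\mathcal{K}_G}g(M)},\\
\nu_i&=\phi_i\,\frac{\prod_{(M,M')\in\mathcal{E}:\,i\in M\cap M'}g(M\cap M')}
{\prod_{M\in\mathcal{K}_G:\,i\in M}g(M)}.
\end{align*}
\end{corollary}
\begin{proof}
Take $k_{max}=n$. By Theorem \ref{th:tree}, $m(K)$ equals
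$1_{\{K\in\mathcal{K}_G\}}$ minus the number of edges $(M,M')$ with
$M\cap M'=K$. Substitute this in \eqref{eq:H}, \eqref{eq:pZ} and
\eqref{eq:nu}.
\end{proof}

Theorem \ref{th:tree} gives \cite[Theorem 5]{vh}. Corollary \ref{cor:tree}
and \eqref{eq:H} give \cite[Theorem 4 and Corollary 2]{vh}.

\section{Conclusions}\label{sec:conc}

We derived the main result of \cite{vh} from two properties of the system
\eqref{eq:once}. Its solution is unique, which identifies the clique
approximation with a Kikuchi approximation on every conflict graph. It is
also linear, which yields the gluing identity \eqref{eq:glue}. That identity
gives exactness when the graph is chordal and all of its cliques are used.

\appendices
\section{Proof of Lemma \ref{lem:cut}}\label{app:cut}

\begin{proof}
Work in the subgraph induced by $U$, and choose distinct nonadjacent nodes
$a,b$. Let $S\subseteq U\setminus\{a,b\}$ be a minimal set whose removal
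leaves $a$ and $b$ in different components $C_a$ and $C_b$. By minimality,
every node of $S$ has a neighbor in $C_a$ and a neighbor in $C_b$. Suppose
that two nodes $s,t\in S$ are nonadjacent. Take a shortest path from $s$ to
$t$ with interior in $C_a$, and a shortest one with interior in $C_b$.
Together they form an induced cycle of length at least four, contrary to
chordality. So $S$ is a clique, and $A=C_a\cup S$ and $B=U\setminus C_a$ have
the required properties.
\end{proof}

\end{document}
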